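# Training the Critic Through a Biased Planner: Sharp Convergence Thresholds for Blended MPC

Claude

*Autonomous unpublished manuscript*

## Abstract

Blended model-predictive control (MPC) mixes a learned critic into every step of a model rollout, with weight $\lambda$ on the model. Under the usual training rule, the resulting planner is optimal for a mixture of the model and the true system, so its bias survives unlimited data. We ask whether the critic can learn to cancel this bias while $\lambda$ stays fixed. Changing one term of the temporal-difference error makes the true optimum the only equilibrium, for every model. We determine when that equilibrium is reached.

For an arbitrary model and discount factor $\gamma$, contraction arguments require $\lambda=O(1-\gamma)$. We show that the threshold for policy evaluation is exactly $\lambda=\sqrt{1-\gamma^2}/\gamma$, under any sampling distribution. For control, it has order $\sqrt{1-\gamma}$ under uniform sampling and order
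$$\sqrt{(1-\gamma)\big/\log\tfrac1{1-\gamma}}$$
under arbitrary sampling. The logarithm is necessary, because uneven sampling can sustain a periodic orbit even when the dynamics for every fixed policy are stable. We also give all three thresholds as functions of the model error.

## 1 Introduction

MPC chooses actions by optimizing rollouts of a model. A learned value function can supply the costs beyond the planning horizon (Lowrey et al., 2019), but it leaves errors inside the horizon untouched. The MPQ($\lambda$) algorithm of Bhardwaj, Choudhury and Boots (2021) therefore consults a critic at every step of the rollout. It gives weight $\lambda$ to the model and lowers that weight during training.

Lowering $\lambda$ reduces bias by using the model less. An alternative is to learn a correction. Gros and Zanon (2020) show that MPC with a wrong model can be optimal if its costs are modified, and they propose tuning those costs by reinforcement learning. Operator splitting value iteration and its sampled version, OS-Dyna, compute such a correction (Rakhsha et al., 2022). The sup-norm guarantee for operator splitting requires an $\ell_1$ model error below $(1-\gamma)/\gamma$.

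More recently, De La Vega and Farahmand (2026) obtained convergence for every model by nesting several exact correction rounds inside each update. Their sampled variant is evaluated empirically. A restriction on the scale $1-\gamma$ also appears in off-policy learning, where Harutyunyan et al. (2016) prove convergence of $Q^*(\lambda)$ for $\lambda<(1-\gamma)/(2\gamma)$.

This paper studies the following question: **how heavily can a blended planner rely on a wrong model, if an incrementally trained critic is to remove all of its bias?**

The answer lies well beyond the range in which the update is a contraction. Our main tool is to bound the distance between the planner's values at two different times, as a function of the time lag. We borrow this idea from modulus-of-continuity estimates for elliptic equations (Ishii and Lions, 1990) and from transport bounds for averaged nonexpansive maps (Bravo and Cominetti, 2018). In our setting, the averaging kernel has a negative part that the estimate must absorb.

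We contribute:

**1.** An identification of the equilibrium of MPQ($\lambda$), and a modified update whose equilibrium is unbiased.

**2.** The exact convergence threshold of this update for policy evaluation.

**3.** Its global convergence thresholds for control, up to universal constants, under uniform and arbitrary sampling.

## 2 Preliminaries

### 2.1 Reinforcement Learning

Consider a finite Markov decision process (MDP) with cost $c$, transition kernel $P$ and discount factor $\gamma\in(0,1)$. Write $(PV)(s,a)=\sum_{s'}P(s'|s,a)V(s')$. Unmarked norms are sup norms.

To a table $Q$ we associate $V(s)=\min_aQ(s,a)$. The optimal table $Q^*$ is the unique solution of $Q=c+\gamma PV$. We call this setting *control*. In *policy evaluation*, the minimum is replaced by an average under a fixed policy, and $Q^*$ denotes that policy's action values. In both settings, $Q\mapsto V$ is 1-Lipschitz.

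### 2.2 Blended Model-Predictive Control

The agent has a model $(\hat c,\hat P)$, a tabular critic $\hat Q$ and a parameter $\lambda\in[0,1)$. The planner's action values solve
$$Q=(1-\lambda)\hat Q+\lambda(\hat c+\gamma\hat PV),\tag{1}$$
and it acts greedily with respect to $Q$. This is the recursion of Bhardwaj et al. (2021), optimized over feedback policies with unlimited horizon. It is an action-value form of the multi-step greedy operator of Efroni et al. (2018).

The right side of (1) is a $\gamma\lambda$-contraction in $Q$. Thus $Q$ is unique and depends on $\hat Q$ in a Lipschitz way. Solving (1) for $\hat Q$ shows that $\hat Q\mapsto Q$ is a bijection with a Lipschitz inverse.

## 3 Removing Model Bias from the Blend

### 3.1 The Source of Bias

MPQ($\lambda$) regresses the critic toward $c+\gamma V(s')$, where $s'$ is a real successor and $V$ is the planner's value. It is at equilibrium when $\hat Q=c+\gamma PV$. Substituting this into (1) gives
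$$Q=\big[(1-\lambda)c+\lambda\hat c\big]+\gamma\big[(1-\lambda)P+\lambda\hat P\big]V.$$

The trained planner is therefore optimal for the MDP that follows the model with probability $\lambda$ at each step. Kozuno et al. (2021) found an analogous mixture, of policies, for Peng's $Q(\lambda)$.

### 3.2 Training the Critic Through the Planner

Since $\hat Q\mapsto Q$ is a bijection, exactly one critic makes the planner output $Q^*$. To seek it, we replace the critic's prediction in the temporal-difference error by the planner's prediction:
$$\hat Q(s,a)\leftarrow\hat Q(s,a)+\eta\,\big[c(s,a)+\gamma V(s')-Q(s,a)\big].\tag{2}$$

Suppose $(s,a)$ is updated at rate $d(s,a)>0$. In a convenient unit of time, the mean flow of (2) is
$$(1-\lambda)\,\frac{\mathrm d}{\mathrm dt}\hat Q(s,a)=d(s,a)\,(c+\gamma PV-Q)(s,a).\tag{3}$$
Its only equilibrium has $Q=Q^*$. We say that the flow *converges* if this equilibrium is globally asymptotically stable. In the variable $y=(1-\lambda)\hat Q+\lambda\hat c$, the system reads
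$$Q=y+\gamma\lambda\hat PV,\qquad \dot y=d\cdot\big(c+\gamma(P-\lambda\hat P)V-y\big).\tag{4}$$
Setting $\lambda=1$ in (4) gives the mean flow of OS-Dyna with a fixed model.

The relevant model error is the mass that the planner assigns to transitions in excess of their true probability. For $0\le\nu\le\lambda$, call $\hat P$ a **$\nu$-model** if
$$\sum_{s'}\big(\lambda\hat P(s'|s,a)-P(s'|s,a)\big)_+\le\nu\qquad\text{for all }(s,a).$$
A model with $\ell_1$ error at most $\alpha\le2$ qualifies with $\nu=\lambda\alpha/2$. Every model qualifies with $\nu=\lambda$. We assume nothing about $\hat c$. Throughout, put
$$g=\frac{1-\gamma}{\gamma},\qquad \kappa=1-\lambda+\nu,\qquad \ell=2+\ln\Big(1+\frac\kappa g\Big).$$

### 3.3 How Much Bias Can Be Removed

Consider first the full update $y\leftarrow c+\gamma(P-\lambda\hat P)V$. The triangle inequality shows that it multiplies $\|Q-Q^*\|$ by at most $\gamma(\kappa+\nu)/(1-\gamma\lambda)$. This factor is below one exactly when $\nu<g/2$. Incremental updates tolerate much more.

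**Theorem 3.1 (Policy evaluation; proof in Appendix A.1).** *If*
$$\nu^2<g(2\kappa+g),$$
*then the flow converges for every MDP, policy, $\nu$-model and choice of rates. If $\nu^2>g(2\kappa+g)$, there are a single-action MDP and a $\nu$-model for which the flow with equal rates has an exponentially growing solution.*

In control, the greedy policy changes along the trajectory, so a spectral argument is insufficient. Under uniform sampling, this costs at most a constant factor.

**Theorem 3.2 (Control, uniform sampling; proof in Appendix A.2).** *Let $d\equiv1$ and suppose that*
$$\rho:=\frac{2\nu}{\sqrt{g(\kappa+g)}}<1.$$
*Then the flow converges for every MDP and $\nu$-model. With initial residual $b=Q(0)-c-\gamma PV(0)$,*
$$\|Q(t)-Q^*\|\le\frac{2\|b\|}{(1-\gamma)(1-\rho)}\exp\Big(-\frac{(1-\rho)\,g\,t}{2(\kappa+g)}\Big).$$

By Theorem 3.1, divergence is possible once $\rho>2\sqrt2$. Under arbitrary sampling, the threshold has a different order.

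**Theorem 3.3 (Control, arbitrary sampling; proofs in Appendices A.3 and A.4).**

*(a) If $\nu^2\le g(\kappa+g)/(240\,\ell)$, the flow converges for every MDP, $\nu$-model and choice of rates.*

*(b) If $\nu^2\ge10^5\,g(\kappa+g)/\ell$, there are a finite MDP, a $\nu$-model with $\hat c=c$, and rates for which the flow does not converge. If also $\nu^2\le g(2\kappa+g)$, they can be chosen so that it has a nonconstant periodic solution.*

## 4 The Consistent MPQ($\lambda$) Algorithm

> **Algorithm 1: Consistent MPQ($\lambda$)**
>
> **Input:** critic $\hat Q$, model $(\hat c,\hat P)$, parameter $\lambda$, sampling distribution $d$ with full support, step sizes $\eta_n\in(0,1]$.
>
> For $n=1,2,\dots$
> 1. Draw $(s,a)\sim d$ and $s'\sim P(\cdot|s,a)$, independently of the past.
> 2. Query the planner (1) for $Q(s,a)$ and $V(s')$.
> 3. Apply (2) with step size $\eta_n$.

**Corollary 4.1.** *Suppose $\sum\eta_n=\infty$ and $\sum\eta_n^2<\infty$. Under the convergence condition of Theorem 3.1, 3.2 or 3.3(a), in the corresponding setting, Algorithm 1 has $Q\to Q^*$ almost surely.*

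*Proof.* We use Theorems 2.1 and 2.2 of Borkar and Meyn (2000). With these step sizes, $x_{n+1}=x_n+\eta_n(F(x_n)+M_{n+1})$ converges almost surely to $x^*$ provided that:

- $F$ is Lipschitz, and $x^*$ is globally asymptotically stable for $\dot x=F(x)$;
- $F_\infty(x)=\lim_{k\to\infty}F(kx)/k$ exists, and $0$ is globally asymptotically stable for $\dot x=F_\infty(x)$;
- $M_{n+1}$ is a martingale difference with conditional second moment $O(1+\|x_n\|^2)$.

Here $F$ is the vector field of (3), up to a time change, and $F_\infty$ is the same field with $c=\hat c=0$. Our theorems apply to both. The noise bound holds because the planner is Lipschitz. ∎

## 5 Analysis of the Thresholds

**O1.** *For fixed $\lambda<1$, the tolerable model error scales with the square root of $1-\gamma$.*

The table compares the guarantees. Its last column uses $\gamma=0.99$ and $\lambda=0.8$, a setting from the experiments of Bhardwaj et al. (2021).

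| Guarantee | Safe $\lambda$ for every model | Safe $\ell_1$ error |
|---|---|---|
| Contraction argument | $\lambda<(1-\gamma)/(2\gamma)$ | $0.012$ |
| Control, uniform sampling | $\lambda<\sqrt{1-\gamma}/(2\gamma)$ | $0.060$ |
| Evaluation, any sampling | $\lambda<\sqrt{1-\gamma^2}/\gamma$ | $0.188$ |

**O2.** *The improvement depends on incremental updates.*

Take two states, one action, zero costs and $\hat P=I$. Let $P$ swap the states with probability $\kappa$, so that $\hat P$ is a $\nu$-model. The full update multiplies $Q=(1,-1)$ by $-\gamma(\kappa+\nu)/(1-\gamma\lambda)$. It therefore diverges as soon as $\nu>g/2$.

**O3.** *A deterministic model can be trusted up to its success probability.*

Suppose the predicted successor always occurs with probability at least $\lambda$. Then we may take $\nu=0$, and the flow converges for every discount factor and sampling distribution.

**O4.** *Sampling affects the threshold for control, but not for evaluation.*

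In the construction for Theorem 3.3(b), frequently updated pairs steepen a decline in value. A minimum over actions converts that steep decline into a sustained push on pairs that are updated less often. Each time scale contributes a small gain, and about $\ell$ scales can cooperate.

**O5.** *The same argument enlarges the safe range for off-policy $Q^*(\lambda)$.*

With synchronous updates and a fixed behavior policy $\mu$, the method of Harutyunyan et al. (2016) has mean flow
$$\dot Q=(I-\gamma\lambda P^\mu)^{-1}(c+\gamma PV-Q),$$
where $P^\mu$ is the behavior kernel on state-action pairs. Appendix A.2 shows that this flow converges for every $\mu$ when $\lambda<\sqrt{1-\gamma}/(2\gamma)$.

## 6 Conclusion

A critic trained through a blended planner can remove model bias entirely while the model keeps a fixed weight. We located the limit of this procedure exactly for evaluation and up to constants for control.

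The analysis assumes a tabular critic and an exact planner, and the negative results concern the mean flow. The constants in Theorem 3.3 are not optimized, so the separation between the two sampling regimes is asymptotic in $\gamma\to1$. The exact constants for control remain open.

## A Appendix: Proofs

For a $\nu$-model, each row of $\min(P,\lambda\hat P)$ has mass at least $\lambda-\nu=1-\kappa$. Scale each row down to that mass and call the result $A$. Then
$$P=A+B,\qquad\lambda\hat P=A+N,$$
where $A,B,N$ are nonnegative with row sums $1-\kappa,\kappa,\nu$.

### A.1 The Linear Case: Policy Evaluation

**Proof of Theorem 3.1.** The flow is affine. Suppose it has an eigenvalue $\zeta$ with $\operatorname{Re}\zeta\ge0$. Let $x\ne0$ and $v$ be the corresponding perturbations of $Q$ and $V$, so $\|v\|\le\|x\|$. By (4), in each coordinate,
$$x=\gamma\Big[Av+\frac d{d+\zeta}Bv+\frac\zeta{d+\zeta}Nv\Big].$$
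Since $d^2+|\zeta|^2\le|d+\zeta|^2$, Cauchy–Schwarz gives
$$\|x\|\le\gamma\big(1-\kappa+\sqrt{\kappa^2+\nu^2}\big)\|x\|.$$
As $1/\gamma=1+g$, this forces $\nu^2\ge g(2\kappa+g)$, which proves the first claim.

For the second, take equally spaced states on a circle and zero costs. Let $\mathsf R_\phi$ be rotation by $\phi$, and set
$$P=(1-\kappa)I+\kappa\mathsf R_\phi,\qquad \lambda\hat P=(1-\kappa)I+\nu\mathsf R_{\phi-\pi/2}.$$
This defines a $\nu$-model on finitely many states whenever $\phi/\pi$ is rational. With $d\equiv1$, the flow is $(I-\gamma\lambda\hat P)\dot Q=-(I-\gamma P)Q$. Its first Fourier mode has eigenvalue
$$\zeta=-\frac{\kappa+g-\kappa e^{i\phi}}{\kappa+g+i\nu e^{i\phi}}.$$
The real part has the sign of $\kappa\cos\phi+\nu\sin\phi-(\kappa+g)$. If $\nu^2>g(2\kappa+g)$, this is positive on an open set of angles in $(0,\pi/2)$. ∎

### A.2 Control with Uniform Sampling

**Notation.** Let $X,X'$ be independent exponential variables of mean one, and define
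$$L_\tau f(t)=\mathbb E f(t-\tau X).$$
Thus $(L_\tau f)'=(f-L_\tau f)/\tau$. Extend a solution to $t<0$ by its initial value. Integrating (4) gives, for all real $t$,
$$Q(t)=c+\gamma\big[AV+B\,L_\tau V+N(V-L_\tau V)\big](t)+e^{-t_+/\tau}b.\tag{5}$$
Here $\tau=1/d(s,a)$ in row $(s,a)$, and $b=Q(0)-c-\gamma PV(0)$. Memorylessness of $X$ gives, for $h>0$,
$$L_1f(t+h)-L_1f(t)=\mathbb E\big[f(t+h-X)-f(t-X');\ X<h\big].\tag{6}$$

**Proof of Theorem 3.2.** Set
$$\theta=\sqrt{\frac g{\kappa+g}},\qquad r=\frac{(1-\rho)\theta^2}2,\qquad \omega(h)=1-\frac{(1-\theta)(1+\theta-r)}{1-r}\,e^{-\theta h}.$$
Then $0<r<\theta<1$, and $\omega$ increases from $\omega(0)=\theta(\theta-r)/(1-r)>0$ to $1$. Using $\mathbb E[e^{-\theta(h-X)};X<h]=(e^{-\theta h}-e^{-h})/(1-\theta)$, we obtain
$$\mathbb E\big[e^{rX'}\omega(h-X+X');X<h\big]=\frac{1-e^{-\theta h}}{1-r},\qquad \mathbb E\big[e^{rX}\omega(X)\big]=\frac\theta{1-r}.\tag{7}$$

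Fix $T<\infty$ and define the finite quantity
$$M=\sup_{t<t+h\le T}\frac{e^{rt}\,\|Q(t+h)-Q(t)\|}{\omega(h)}.$$
The increments of $V$ are bounded by those of $Q$. Subtract (5) at times $t+h$ and $t$. Use (6) and the first identity in (7) for the $B$ term. Use the second identity, at both times, for the $N$ term. This yields
$$e^{rt}\|Q(t+h)-Q(t)\|\le M\Gamma(h)+\|b\|,$$
where
$$\Gamma(h)=\gamma\Big[(1-\kappa)\omega(h)+\frac{\kappa(1-e^{-\theta h})+2\nu\theta}{1-r}\Big].$$

The difference $\omega-\Gamma$ is affine in $e^{-\theta h}$. Since $2\nu\theta=\rho g$, its values at $h=\infty$ and $h=0$ are
$$\frac{\gamma[(1-\rho)g-(\kappa+g)r]}{1-r}\quad\text{and}\quad\frac{\gamma[(1-\rho)g-\theta(\kappa+g)r]}{1-r}.$$
Both are at least $m:=(1-\gamma)(1-\rho)/2$, so $\Gamma\le\omega-m$ everywhere.

If $Mm>\|b\|$, dividing by $\omega(h)\le1$ and taking the supremum gives $M\le M-(Mm-\|b\|)$, a contradiction. Hence $M\le\|b\|/m$ for every $T$, and
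$$\|Q(t+h)-Q(t)\|\le e^{-rt}\|b\|/m\qquad\text{for all }h>0.$$
So $Q(t)$ has a limit, which solves the Bellman equation by (5). Letting $h\to\infty$ gives the stated bound. Stability follows from $\|b\|\le2\|Q(0)-Q^*\|$. ∎

**Proof of O5.** Put $y=(I-\gamma\lambda P^\mu)Q$. Then $\dot y=c+\gamma PV-\gamma\lambda P^\mu Q-y$, so
$$Q(t)=c+\gamma\big[PL_1V+\lambda P^\mu(Q-L_1Q)\big](t)+e^{-t_+}b.$$
The preceding proof applies with $\kappa=1$ and $\nu=\lambda$. The condition $\rho<1$ becomes $\lambda<\sqrt{1-\gamma}/(2\gamma)$. ∎

### A.3 Control with Arbitrary Sampling

The modulus $\omega$ was fitted to one time scale. For arbitrary rates we use the Hölder seminorm $[f]=\sup_{t,\,h>0}\|f(t+h)-f(t)\|/h^p$.

**Lemma A.1.** *Let $1/2\le p<1$ and $z=\min(1,\tau/h)$. Over a time lag $h$, the increments of $L_\tau f$ and of $f-L_\tau f$ are at most, respectively,*
$$[f]h^p\Big(1-\frac{(1-p)z^2}{22}\Big)\qquad\text{and}\qquad2[f]h^pz^p.$$

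*Proof.* Rescale time so that $\tau=1$. Let $Z=(h-X+X')\mathbf 1\{X<h\}$. By (6), the first increment is at most $[f]\,\mathbb EZ^p$. Applying (6) to $f(t)=t$ shows that $\mathbb EZ=h$.

The tangent to $u^p$ at $h$ lies above that function. On $[0,h]$, the gap is at least $\frac12p(1-p)h^{p-2}(h-u)^2$. The event $X-X'\ge1$ has probability $1/(2e)$ and implies $h-Z\ge\min(h,1)$. Therefore
$$h^p-\mathbb EZ^p\ge\frac{p(1-p)}{4e}h^pz^2\ge\frac{1-p}{22}h^pz^2.$$
The second increment is at most $2[f]h^p$. It is also at most $2[f]\,\mathbb EX^p\le2[f]$. ∎

**Proof of Theorem 3.3(a).** Take $p=1-1/\ell$, $\kappa'=\kappa/(22\ell)$ and $z_0^2=g/(g+\kappa')$. Considering $z\le z_0$ and $z\ge z_0$ separately gives
$$g+\kappa'z^2\ge g(z/z_0)^p\qquad(0\le z\le1).$$
Moreover, $z_0^{1-p}\ge e^{-1/2}$. Since $88e<240$,
$$gz_0^{-p}\ge\sqrt{g(g+\kappa')/e}>2\nu.$$
It follows that
$$q:=\gamma\max_{0\le z\le1}\big(1-\kappa'z^2+2\nu z^p\big)<1.$$

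On $(-\infty,T]$, the solution is bounded and Lipschitz, so $[Q]$ is finite there. Equation (5) and Lemma A.1 give
$$[Q]\le q[Q]+d_{\max}^p\|b\|.\tag{8}$$
Subtracting the Bellman equation from (5) also gives
$$(1-\gamma)\sup_{t\le T}\|Q(t)-Q^*\|\le\nu d_{\min}^{-p}[Q]+\|b\|.$$
Hence $\sup_t\|Q(t)-Q^*\|$ is at most a fixed multiple of $\|Q(0)-Q^*\|$. This proves stability and boundedness.

Every limit point of a bounded trajectory lies on a bounded solution defined for all real times. Such a solution is Lipschitz and satisfies (5) without the last term. Then (8) becomes $[Q]\le q[Q]$. The solution is therefore constant and equals $Q^*$. ∎

### A.4 A Periodic Orbit Below the Linear Threshold

We now prove Theorem 3.3(b). By Theorem 3.1, we may assume $\nu^2\le g(2\kappa+g)$. The hypothesis then forces $\ell\ge5\cdot10^4$. Put
$$z=\sqrt{g/\kappa},\qquad\Lambda=\ln(1/z),\qquad\varepsilon=\frac{\nu^2}{\kappa g}.$$
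We have $\ell\le3\Lambda$, and consequently
$$\Lambda\varepsilon\ge28800,\qquad\sqrt\varepsilon/120\ge z,\qquad\Lambda\ge4,\qquad g\le1/20.\tag{9}$$

We build an amplifier for functions of time, feed its output back to its input, and realize the resulting loop as an MDP. Motivated by (5), define
$$U_\tau(f,w)=\gamma\big[(1-\kappa)f+\kappa L_\tau f+\nu(w-L_\tau w)\big].$$
A *circuit* is a finite sequence of the following operations, applied to its input and to earlier outputs.

- A **cut** sends $w$ to $\min(0,\gamma w+a)$, for a constant $a\ge0$.
- An **injection** sends $(f,w)$ to
$$\frac1{|I|}\int_I\ \inf_{0\le u\le W}U_\tau\big(f(\cdot-s_0),\,w(\cdot-s-u)\big)\,\mathrm ds.$$
Its parameters are $\tau>0$, a delay $s_0\ge0$, a bounded interval $I\subset[0,\infty)$ of delays, and a window $W\in(0,\infty]$.

**Step 1: Amplifying a decline.** A *front* is a bounded, Lipschitz, nonincreasing function that vanishes on $(-\infty,0]$. It has *profile* $(S,R)$ if, for some center $t_0$,
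$$-f'(t)\ge S\big(1-(t-t_0)^2/R^2\big)\quad\text{almost everywhere}.$$
Decreasing $S$ or $R$ preserves this property. In this step, $W=\infty$.

**Lemma A.2.** *Let fronts $f$ and $w$ have profiles $(S,R)$ and $(KS,zR)$, with $K\ge1$. Put $\sigma=\min(2,K\sqrt\varepsilon/120)$. One cut and one injection produce a front with profile $(e^{4g}S,e^{-4g/\sigma^2}R)$. If $\sigma=2$, it also has profile $(e^{4g}S,R)$.*

*Proof.* Let $\tau=zR$, and let $t_1+\tau$ be the center of $w$. The cut $\tilde w=\min(0,\gamma w-\gamma w(t_1))$ vanishes up to time $t_1$. Integrating the profile gives $\tilde w(t_1+\tau)\le-\frac23\gamma KS\tau$.

The running minimum
$$k(t)=\inf_{u\le t}(\tilde w-L_\tau\tilde w)(u)$$
is a front with $k(t_1)=0$. Since $\tilde w$ is nonincreasing and $\Pr(X>1)=1/e$,
$$k(t_1+\tau)\le\tilde w(t_1+\tau)/e\le-KS\tau/5.$$
Average $k$ over an interval of delays of length $3\sigma R$. By (9), $\tau\le\sigma R$. The average therefore has downward slope at least $KSz/(15\sigma)$ on an interval of length $2\sigma R$. Because $\nu z=g\sqrt\varepsilon$, multiplying by $\nu$ makes this slope at least $8gS$.

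Next, $(1-\kappa)f+\kappa L_\tau f$ is the average of $f$ over a random delay with mean $\kappa\tau$ and variance at most $2\kappa\tau^2=2gR^2$. Its downward slope is at least $S(1-2g-x^2)$, where $x$ is the distance from its shifted center in units of $R$.

Choose the delays so that the two centers coincide. The injection is then a front with downward slope at least
$$\gamma S\big[1-2g-x^2+8g\mathbf 1\{|x|\le\sigma\}\big]\ge\gamma S\big[1+6g-(1+8g/\sigma^2)x^2\big].$$
For $g\le1/20$, we have $\gamma(1+6g)\ge e^{4g}$. The new half-width is $R\sqrt{(1+6g)/(1+8g/\sigma^2)}$, which gives both claims. ∎

**Lemma A.3.** *A circuit turns any front with profile $(S,1)$ into one with profile $(2S,1)$. Only its cut constants depend on the front or on $S$. It moves the center by a fixed amount and uses only $\tau\le1$.*

*Proof.* Call $K$ attainable if, for each $R$, a circuit with this independence property turns profile $(S,R)$ into $(KS,zR)$, using only $\tau\le R$. The empty circuit attains $K=1$.

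Suppose $K$ is attainable, and use its circuit to produce $w$ from $f$ in Lemma A.2. If $\sigma=2$, we gain a factor $e^{4g}$ at unchanged width, and repetition proves the lemma.

Otherwise, repeat this construction $j=\lfloor\Lambda\sigma^2/(4g)\rfloor$ times. Since $\sigma^2\ge z^2\ge g$ and $\Lambda\ge4$, we have $j\ge\Lambda\sigma^2/(8g)$. The width remains at least $zR$, and the height is multiplied by at least
$$e^{\Lambda\sigma^2/2}=e^{\Lambda\varepsilon K^2/28800}\ge e^{K^2}\ge2K.$$
Thus $2K$ is attainable. After finitely many doublings, $\sigma=2$. ∎

**Step 2: Amplifying a periodic input.** For $T$-periodic $f$, let $\mathcal F(f)=T^{-1}\int_0^Tf(t)e^{-2\pi it/T}\mathrm dt$. Set $u_0(t)=-\cos(2\pi t/T-\pi/8)$, so that $|\mathcal F(u_0)|=1/2$.

**Lemma A.4.** *For some $T\ge100$, a circuit with finite windows maps $u_0$ to a function $G$ with $|\mathcal F(G)|\ge4$.*

*Proof.* Let $T=n^3$, with $n\to\infty$ and $\gamma,\lambda,\nu$ fixed. A first cut produces
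$$p=\min\big(0,\gamma u_0+\gamma\cos(\pi/8)\big).$$
This pulse decreases from zero on $[0,T/16]$ and vanishes on $[T/8,T]$. Let $f_0$ be the front that equals $p$ on $[0,T/16]$ and is constant afterward. For large $n$, it has profile $(1/T,1)$ centered at $1$.

Apply Lemma A.3 to $f_0$ a total of $n$ times, and fix the resulting cut constants. This circuit has $O(n)$ operations. Choose $W=O(n)$ larger than all its fixed delays and large enough that the final profile is supported in $[0,W-1]$. The output is at most $-\frac43 2^n/T$ on $[W-1,W]$.

Now truncate every infinite window to $W$. All the signals vanish at negative times, so this changes nothing on $(-\infty,W]$. The truncated circuit commutes with time shifts and maps zero to zero.

Consider the seminorm
$$\|f\|_t=\sup_{u\ge0}e^{-u/(2W)}|f(t-u)|.$$
In it, $L_\tau$ has norm at most $2$, and a delay of at most $2W$ has norm at most $e$. Each operation is therefore 14-Lipschitz. If two inputs bounded by one agree on $[t-T/8,t]$, their outputs at time $t$ differ by at most
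$$14^{O(n)}e^{-T/(16W)}=o(1).$$

Feed the circuit $p$. Compare $p$ with $f_0$ for $t\in[W-1,W]$, and with zero for $t\in[T/4,T]$. After a final cut with $a=0$, the output $G$ is nonpositive everywhere, at most $-2^n/T$ on $[W-1,W]$, and uniformly $o(1)$ on $[T/4,T]$. Since $\cos(2\pi t/T)\ge0$ on $[0,T/4]$,
$$-\operatorname{Re}\mathcal F(G)\ge\frac{2^n}{2T^2}-o(1)\to\infty.\qquad∎$$

**Step 3: Closing the loop.** We first discretize the circuit of Lemma A.4:

- Replace its integrals and infima by finite averages and minima.
- Round all delays to multiples of $T/m_0$, for a large integer $m_0$.
- In each cut, replace $\gamma w$ by $U_\tau(w,0)$ with small $\tau>0$.

All signals are Lipschitz, and every operation is 3-Lipschitz in sup norm. These changes can therefore be made with arbitrarily small output error. We obtain a map $\Phi$ and a number $\delta\in(0,1/2)$ such that $|\mathcal F(\Phi u)|\ge2$ whenever $\|u-u_0\|\le\delta$.

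The map $U_1(\cdot,0)$ multiplies $\mathcal F$ by
$$\chi=\gamma\Big(1-\kappa+\frac\kappa{1+2\pi i/T}\Big),\qquad|\chi|\ge\tfrac12.$$
For $u$ as above, put
$$\zeta_u=\frac{\mathcal F(u_0)}{\chi\,\mathcal F(\Phi u)},\qquad c_u=-\frac\gamma T\int_0^T\Phi u.$$
For a large multiple $m$ of $m_0$, define
$$\Psi u=c_u+U_1\Big(\sum_{j=0}^{m-1}\frac{1+2\operatorname{Re}(\zeta_ue^{2\pi ij/m})}{m}\,(\Phi u)(\cdot-jT/m),\ 0\Big).$$
The weights form a probability vector because $|\zeta_u|\le1/2$. If the sum is replaced by its limiting integral, only the Fourier modes $0,\pm1$ survive, and the result is exactly $u_0$.

Let $\mathcal K$ consist of the $T$-periodic functions with $\|u-u_0\|\le\delta$ and Lipschitz constant at most $D$. This set is compact and convex. Observe that
$$U_\tau(f,w)=\gamma[(1-\kappa)f+\nu w]+\gamma L_\tau(\kappa f-\nu w).\tag{10}$$
The first term has total weight $\gamma\lambda<1$. The Lipschitz constant of the second is controlled by $\tau$ and the sup norms of $f$ and $w$. Minima and averages do not increase Lipschitz constants.

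It follows that $\operatorname{Lip}(\Psi u)\le\gamma\lambda D+C$ on $\mathcal K$, with $C$ independent of $D$ and $m$. Choose $D\ge\operatorname{Lip}(u_0)$ so large that this bound is at most $D$. The Riemann-sum error is then $O(1/m)$ uniformly on $\mathcal K$, so $\Psi$ maps $\mathcal K$ into itself for large $m$.

The map $\Psi$ is continuous, so Schauder's theorem gives a fixed point $u\in\mathcal K$. It is nonconstant because $\delta<1/2$. Fix $\zeta_u$ and $c_u$ at their values there.

**Step 4: Realizing the MDP.** We now have finitely many periodic signals: $u$, zero, and the individual minima in the discretized circuit. Each has the form
$$\min_i\ \big[c_i+U_{\tau_i}(f_i,w_i)\big],$$
where $f_i$ and $w_i$ are convex combinations of these signals delayed by multiples of $T/m$.

Create a state for every signal and each of its $m$ delays, and let $V$ at that state be the delayed signal. Create an action for every term of its minimum, and let $Q$ be that term. For each state-action pair, $f_i=\mathsf FV$ and $w_i=\mathsf GV$ for probability vectors $\mathsf F,\mathsf G$. Set
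$$c=\hat c=c_i,\qquad d=1/\tau_i,\qquad P=\mathsf F,\qquad\lambda\hat P=(\lambda-\nu)\mathsf F+\nu\mathsf G.$$
This is a $\nu$-model. By (10),
$$y:=Q-\gamma\lambda\hat PV=c+\gamma L_{\tau_i}\big((P-\lambda\hat P)V\big).$$
Differentiating gives (4). Hence $\hat Q=(y-\lambda c)/(1-\lambda)$ is a nonconstant periodic solution of (3), which proves Theorem 3.3(b). ∎
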